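# CONFIDENCE REGIONS FOR THE MULTI-DIMENSIONAL EFFECTIVE DOSE WITHOUT SMOOTHNESS: A SHARP CONDITION ON THE DOSES AND THE $n^{-1/4}$ LIMIT

Claude

*Autonomous unpublished manuscript*

Abstract: We study semiparametric logistic regression with a known dose allocation, a slope in a known compact subset of $(0,\infty)$, and a nonparametric term that is only assumed to lie in a known bounded interval. Suppose that no mixture of admissible dose-response curves with a common slope is affine on the set of doses. Then any preliminary fit with $L_2$ error $\mathcal E$ yields a finite-sample confidence region for the effective doses of all but a fraction $\kappa$ of the population, with expected width $O\{\kappa^{-1/2}(\mathcal E+n^{-1/4})\}$. For nonatomic covariates and $n^{-1/2}\le\kappa\le1/2$, the term $\kappa^{-1/2}n^{-1/4}$ cannot be improved. The condition is also sharp: apart from boundary cases, when it fails there are parameters at which no valid region shrinks. It holds for continuous doses and for three doses with risks at most one half, and never for two doses. With the probit link, no design gives widths of smaller order than $(\log n)^{-1/2}$. For covariates with a density bounded below on $[0,1]^d$, four doses and any known modulus of continuity can replace the condition. Over Hölder classes with exponent $s<d/4$, this lowers the floor $n^{-2s/(4s+d)}$ of binary regression to $n^{-1/4}$.

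Key words and phrases: Honest confidence region, lower bound, mixture, multi-dimensional effective dose, quadrature, semiparametric logistic regression model.

## 1. Introduction

Semiparametric logistic regression describes the effect of a dose by a slope and leaves the effect of a subject's other characteristics unspecified. Many flexible methods can estimate the unspecified part. Confidence statements are harder, because they require a bound on the error of the method, and this bound usually comes from a smoothness assumption. In this paper we determine when that assumption can be removed and what its removal costs.

The data are $n$ independent copies of $(X,Z,Y)$, where $X$ is a real dose, $Z\in\mathcal Z$ is a covariate with law $P_Z$, and $Y\in\{0,1\}$. With $\Lambda(v)=1/(1+e^{-v})$, the model is
$$P(Y=1\mid X,Z)=\Lambda\{\eta(X,Z)\},\qquad \eta(x,z)=\beta x+\gamma(z).\tag{1.1}$$
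For $p\in(0,1)$ and $\ell=\Lambda^{-1}(p)$, the multi-dimensional effective dose $\Theta_p=\{(x,z):\eta(x,z)=\ell\}$ is the graph of
$$x_p(z)=\{\ell-\gamma(z)\}/\beta.\tag{1.2}$$

Li, Nordheim, Zhang and Lehner (2008) gave confidence regions for $\Theta_p$ in a parametric model. Li, Zhang, Doksum and Nordheim (2010) treated (1.1) by local likelihood, with a scalar $Z$ and a twice continuously differentiable $\gamma$. They neglect the smoothing bias, and report that simultaneous coverage can fall to about one half at large bandwidths. We ask how far such regions can be made valid whatever the bias may be.

Existing theory is discouraging. Barber (2020) showed that distribution-free confidence intervals for a binary regression function do not shrink when the covariate is nonatomic. Over a class of smoothness $s$ on $[0,1]^d$, honest $L_2$ confidence sets have a radius floor of $n^{-2s/(4s+d)}$, so they adapt only to smoothness between $s$ and $2s$. This was established for binary regression by Mukherjee and Sen (2018), and without smoothness of the design density by Aronow and Lopatto (2026). In Gaussian regression the radius $n^{-1/4}$ is attainable without smoothness, but this relies on knowledge of the noise variance (Li (1989), Baraud (2004)). Binary regression has no such knowledge to draw on, since a mixture of Bernoulli laws is again Bernoulli.

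A dose offers a possible substitute. Variation in $\gamma$ that a fit has missed changes the shape of the observed dose-response curve. The difficulty is that this change can be mistaken for a change of slope. Indeed, a mixture of steep logistic curves can be exactly a flatter logistic curve (Wang and Louis (2003)).

We find the condition under which the two effects can be separated: *no mixture of admissible logistic curves with a common slope is a straight line on the set of doses*. Under this condition we attach to any fit an honest radius whose order is the fit's true error plus $n^{-1/4}$. Lower bounds show that neither $n^{-1/4}$ nor, apart from boundary cases, the condition can be improved. For example, take the doses $0,\pm1,\pm2$, a nonatomic covariate, $|\gamma|\le A$ and $\beta\in[b_-,b_+]$. The smallest attainable width is of order $n^{-1/4}$ if $\cosh A<1+\cosh b_-$. If the inequality is reversed, no valid region shrinks at $\beta=b_-$ and $\gamma=0$. We know of no earlier smoothness-free regions for (1.1), or of an earlier threshold of this kind.

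Several ingredients are borrowed. Estimating the loss of a fit from a second sample follows Robins and van der Vaart (2006). Detecting neglected heterogeneity through a second derivative goes back at least to Chesher (1984). Covering most of a curve is the goal in Wahba (1983) and Cai, Low and Ma (2014). Our lower bounds randomize $\gamma$ on a fine scale, in the spirit of Barber (2020), and we use classical moment theory (Karlin and Studden (1966), Krein and Nudelman (1977)).

Section 2 introduces the condition on the doses. Section 3 constructs confidence intervals for $\eta$, and Section 4 inverts them to obtain regions for $\Theta_p$. Section 5 gives the lower bounds, Section 6 contains examples, and Section 7 discusses limitations. Proofs are in the Appendix.

## 2. Dose Designs and Mixtures of Logistic Curves

We assume that $\beta\in B=[b_-,b_+]$, where $0<b_-<b_+<\infty$, and that $\gamma$ is measurable with values in a compact interval $I=[u_-,u_+]$, where $u_-<u_+$. Both $B$ and $I$ are known. The space $\mathcal Z$ and the law $P_Z$ are arbitrary.

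Given $Z=z$, the dose has a known density $\pi(x\mid z)\ge\pi_0>0$ with respect to a known probability measure $\nu$. The support $\mathcal X$ of $\nu$ is compact and has at least two points. We call $\mathcal X$ the design, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\nu)$.

Let $f_{b,u}(x)=\Lambda(bx+u)$. Let $\mathcal K(b,I)$ be the set of mixtures $\int f_{b,u}\,Q(du)$, where $Q$ is a probability measure on $I$. It is a compact convex subset of $C(\mathcal X)$.

**Definition.** The design *resolves* $I$ at the slope $b>0$ if no member of $\mathcal K(b,I)$ is affine on $\mathcal X$.

For a finite design $\{x_1,\ldots,x_m\}$, put $\zeta_i=e^{bx_i}$ and $D(t)=\prod_i(1+\zeta_it)$. On the space $\mathcal P$ of polynomials of degree at most $m-2$, define
$$\mathcal L_b(g)=\int_0^\infty\frac{g(t)}{D(t)}\,dt.\tag{2.1}$$
A *rule* is a representation $\mathcal L_b(g)=\sum_j\lambda_jg(t_j)$, valid for all $g\in\mathcal P$, with finitely many positive weights $\lambda_j$ and nodes $t_j$. Write $e^I=[t_-,t_+]$.

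**Proposition 2.1.**

(a) *A design with two points resolves no interval. An infinite design resolves every compact interval at every slope.*

(b) *The design resolves $I$ at $b$ if it contains three doses at which $f_{b,u}\le1/2$ for all $u\in I$, or three at which $f_{b,u}\ge1/2$ for all $u\in I$.*

(c) *A finite design resolves $I$ at $b$ if and only if no rule has all its nodes in $e^I$. This holds if and only if some $g\in\mathcal P$ is nonnegative on $e^I$ and has $\mathcal L_b(g)<0$.*

(d) *If $m=2r+1$, the design resolves $I$ at $b$ if and only if $e^I$ omits a node of the $r$-point Gauss rule for (2.1).*

The definition arises from infinitesimal changes of slope. The next theorem shows that it also excludes confounding between slopes that are far apart.

**Theorem 2.2.** *Suppose the design resolves $I$ at $b$. Then no member of $\mathcal K(b,I)$ agrees on $\mathcal X$ with a curve $f_{b',u'}$ for which $b'>0$, $b'\ne b$ and $u'\in\mathbb R$.*

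## 3. Confidence Intervals for the Regression Function

### 3.1. No smoothness

It is useful to let the range depend on the covariate. Suppose that $\gamma(z)\in I(z)$, where $I(\cdot)$ is a known measurable map into a finite collection $\mathcal I$ of compact subintervals of $I$. The basic case is $\mathcal I=\{I\}$.

Let $(\tilde\beta,\tilde\gamma)$ be any preliminary fit that is independent of the sample and has $\tilde\beta\in B$ and $\tilde\gamma(z)\in I(z)$. We condition on it throughout. Put $\tilde\eta(x,z)=\tilde\beta x+\tilde\gamma(z)$, $\tilde f_z=\Lambda\{\tilde\eta(\cdot,z)\}$ and
$$\mathcal E^2=(\beta-\tilde\beta)^2+\int(\gamma-\tilde\gamma)^2\,dP_Z.$$
Our statistics are weighted averages of working residuals,
$$T_j=\frac1n\sum_{i=1}^n\frac{a_j(X_i,Z_i)}{\pi(X_i\mid Z_i)}\,\frac{Y_i-\Lambda\{\tilde\eta(X_i,Z_i)\}}{\Lambda'\{\tilde\eta(X_i,Z_i)\}},\qquad j=0,\ldots,J.\tag{3.1}$$
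There are three kinds of weights.

1. *Curvature.* Let $\Pi$ be the projection of $L_2(\nu)$ onto the orthogonal complement of the affine functions. Let $h_{b,I}$ be the element of smallest norm in $\Pi\mathcal K(b,I)$. Take $a_0(\cdot,z)=-h_{\tilde\beta,I(z)}$.
2. *Slope.* With $x_\nu=\int x\,d\nu$, take $a_1(x,z)=(x-x_\nu)/\|x-x_\nu\|^2$.
3. *Distant slopes.* Let $b_2,\ldots,b_J$ be a grid in $B$. Let $q_j(\cdot,z)$ be the projection of $\tilde f_z$ onto $\mathcal K(b_j,I(z))$, minus $\tilde f_z$. Take $a_j=\Lambda'(\tilde\eta)\,q_j$.

For a constant $K$, define
$$\hat R^2=K\Big(|T_0|+\sum_{j=1}^JT_j^2+n^{-1/2}\Big).\tag{3.2}$$

**Theorem 3.1.** *Suppose the design resolves every interval in $\mathcal I$ at every $b\in B$, and let $0<\alpha<1$. There are a grid and constants $K$ and $C$, depending only on $(\nu,\pi_0,B,\mathcal I,\alpha)$, such that for all $n$, $P_Z$, $(\beta,\gamma)$ and $(\tilde\beta,\tilde\gamma)$,*
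$$P(\mathcal E\le\hat R)\ge1-\alpha,\qquad E\hat R^2\le C(\mathcal E^2+n^{-1/2}).\tag{3.3}$$

Let $0<\kappa<1$. On the event $\mathcal E\le\hat R$, the Cauchy–Schwarz and Markov inequalities show that the intervals
$$\tilde\eta(x,z)\pm\hat R\sqrt{(1+x^2)/\kappa}\tag{3.4}$$
contain $\eta(x,z)$ for all real $x$ and all $z$ outside a set of $P_Z$-measure at most $\kappa$. A poor fit makes these intervals long but does not affect their validity.

### 3.2. Arbitrarily weak smoothness

Any known modulus of continuity allows a preliminary step to confine $\gamma(z)$ to a short interval. Four doses resolve all short intervals, which gives the following result.

**Theorem 3.2.** *Let $\mathcal X$ have at least four points, and let $B$ and $I$ be arbitrary. Suppose that $P_Z$ has a density bounded below by a known positive constant on $\mathcal Z=[0,1]^d$. Suppose also that $|\gamma(z)-\gamma(z')|\le\omega(|z-z'|)$ for a known $\omega$ with $\omega(0+)=0$. For $n\ge n_0$, any fit with values in $B$ and $I$ and error $\mathcal E$ can be modified to a fit with error $\mathcal E'$, and given a radius $\hat R$, so that*
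$$P(\mathcal E'\le\hat R)\ge1-\alpha,\qquad E\hat R^2\le C(\mathcal E^2+n^{-1/2}).$$
*The constants $n_0$ and $C$ do not depend on $(\beta,\gamma)$ or on the fit.*

Apply this to a Hölder ball with exponent $s<d/4$. Suppose the fit has the usual error $n^{-s'/(2s'+d)}$ when $\gamma$ has smoothness $s'\ge s$. Then $\hat R$ has that order for every $s'\le d/2$. For unstructured binary regression, the corresponding range ends at $2s$.

## 4. Application to Multi-Dimensional Effective Dose

A region is a data-dependent set $\mathcal C\subset\mathbb R\times\mathcal Z$, jointly measurable in the data and the point. Write $\mathcal C(z)$ for its section at $z$ and $|\mathcal C(z)|$ for the Lebesgue measure of the section. The missed fraction and the mean width are
$$M=P_Z\{z:x_p(z)\notin\mathcal C(z)\},\qquad W=\int|\mathcal C(z)|\,P_Z(dz).$$
We call $\mathcal C$ *$(\alpha,\kappa)$-honest* over a class if $P_{\beta,\gamma}(M\le\kappa)\ge1-\alpha$ for every $(\beta,\gamma)$ in the class.

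By (1.2), $|x_p|\le\bar x_p=(|\ell|+\max_I|u|)/b_-$. Inverting (3.4) gives
$$\hat{\mathcal C}=\Big\{(x,z):|x|\le\bar x_p,\ \ |\tilde\eta(x,z)-\ell|\le\hat R\sqrt{(1+x^2)/\kappa}\Big\}.\tag{4.1}$$
Each section has measure at most $2\min[\bar x_p,\ \hat R\{(1+\bar x_p^2)/\kappa\}^{1/2}/b_-]$. This proves the following.

**Corollary 4.1.** *Under the conditions of Theorem 3.1, or those of Theorem 3.2 with the modified fit, $\hat{\mathcal C}$ is $(\alpha,\kappa)$-honest and*
$$EW\le C_p\min\{1,\ \kappa^{-1/2}(\mathcal E+n^{-1/4})\}.$$

The same event gives coverage for all $p$ at once.

Li et al. (2010) allow several linear terms. If one of them is allocated as in Section 2, the others can be absorbed into $Z$ and $\gamma$, provided their sum with $\gamma$ has a known range $I$. Then $x_p$ is their conditioning effective dose, and Theorem 3.1 and its corollary apply.

## 5. Lower Bounds

In this section $P_Z$ is nonatomic and may be known, and $0<\kappa\le1/2$. Fix $\beta_0\in B$ and a measurable $\gamma_0$ with values in a compact subset $I_0$ of the interior of $I$. Let $P_0$ be the corresponding law of the data. A region may use $(\beta_0,\gamma_0)$ in its construction. The constants $c>0$ do not depend on $n$, $\kappa$ or the region.

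**Theorem 5.1.** *Let $\mathcal C$ be $(\alpha,\kappa)$-honest over all $\beta\in B$ and all measurable $\gamma:\mathcal Z\to I$.*

(a) *For every design and every $\epsilon>0$, there is $c$ such that, for all $n$,*
$$P_0\big\{W\ge c\min(1,\kappa^{-1/2}n^{-1/4})\big\}\ge1-\alpha-\epsilon.$$

(b) *Suppose that $\beta_0<b_+$ and that the design fails to resolve, at $\beta_0$, some compact interval in the interior of $I$. Then there is $c$ such that $P_0(W\ge c)\ge1-\alpha$ for all $n$.*

Part (a) matches Corollary 4.1 whenever $\mathcal E=O(n^{-1/4})$. It also shows that a shrinking region requires $\kappa\sqrt n\to\infty$. In particular, a region that covers all of $\Theta_p$ cannot shrink.

Part (b) shows that the condition on the design is sharp. Suppose that neither Theorem 3.1 with $\mathcal I=\{I\}$ nor part (b) applies to $B\times I$. Then the former applies to every compact rectangle in the interior of $B\times I$. The latter applies to every admissible rectangle whose interior contains $B\times I$.

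The positive results depend on the link.

**Theorem 5.2.** *Replace $\Lambda$ by the standard normal distribution function $\Phi$ in (1.1) and in the definition of $\ell$. Let $\beta_0<b_+$, and let $\mathcal C$ be honest as in Theorem 5.1. For every design,*
$$P_0\{W\ge c(\log n)^{-1/2}\}\ge1-\alpha-o(1).$$
*For every finite design, $P_0(W\ge c)\ge1-\alpha$ for all $n$.*

If $P_Z$ is uniform on $[0,1]^d$ and $\gamma_0$ is constant, both theorems hold even when honesty is required only for infinitely differentiable $\gamma$. Thus twice continuous differentiability without a bound on the derivatives, as assumed by Li et al. (2010), does not lower these limits.

A quantitative but weak smoothness bound does not remove the term $n^{-1/4}$ either.

**Theorem 5.3.** *In model (1.1), let $P_Z$ be uniform on $[0,1]^d$, let $\gamma_0$ be constant, and let $0<s<d/4$ and $L>|\gamma_0|$. Let $\mathcal C$ be $(\alpha,\kappa)$-honest over all $\beta\in B$ and all $I$-valued $\gamma$ with Hölder-$s$ norm at most $L$. For every design and every $\epsilon>0$, there is $c$ such that $P_0(W\ge cn^{-1/4})\ge1-\alpha-\epsilon$ for all large $n$.*

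## 6. Examples

*Three doses.* For $\mathcal X=\{-1,0,1\}$, the curve $f_{b,0}$ is affine on $\mathcal X$, so the Gauss node is $t=1$. The design resolves $I$ exactly when $0\notin I$. In words, the risk at the middle dose must be known to lie strictly on one side of one half. For uniform $\nu$, the weight $a_0$ is proportional to the second difference $(1,-2,1)$.

*Five doses.* Let $\mathcal X=\{0,\pm1,\pm2\}$. We have
$$\frac{f_{b,u}(x)+f_{b,-u}(x)}2=\frac12+\frac{\sinh bx}{2(\cosh bx+\cosh u)}.$$
This function is affine on $\mathcal X$ exactly when $\cosh u=1+\cosh b$. The resulting two-point rule is the Gauss rule. Hence the design resolves $[-A,A]$ at every $b\in B$ if and only if
$$\cosh A<1+\cosh b_-.$$
Corollary 4.1 and Theorem 5.1 now give the threshold stated in Section 1.

*Closely spaced doses.* As $2r+1$ doses approach zero, $D(t)$ tends to $(1+t)^{2r+1}$. The substitution $t\mapsto t/(1+t)$ then turns (2.1) into the integral of a polynomial over $[0,1]$. The critical values of the baseline risk $\Lambda(\gamma)$ therefore tend to the extreme Gauss–Legendre nodes. These are $0.211$ and $0.789$ for five doses, and $0.113$ and $0.887$ for seven.

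*Continuous doses.* If $X$ is uniform on an interval and independent of $Z$, Theorem 3.1 holds for every bounded $I$. Boundedness cannot be dropped. For $\beta>\beta_0$, the bridge distribution of Wang and Louis (2003) gives a law $Q$ on $\mathbb R$ with a bounded density such that $\int f_{\beta,u}\,Q(du)=f_{\beta_0,u_0}$. Different values of $u_0$ only shift $Q$. Lemma A.1 below then gives the conclusion of Theorem 5.1(b) for $I=\mathbb R$ and every design.

## 7. Discussion

The logit and probit curves are hard to tell apart in data, yet here they lead to widths of order $n^{-1/4}$ and at least $(\log n)^{-1/2}$, respectively. The positive results therefore rest on the exact form of the link and on a slope common to all subjects, as well as on the known allocation. These assumptions take the place of smoothness.

We have not determined the rate in the boundary configurations described after Theorem 5.1. The constants in Theorem 3.1 are not optimized, and the proof gives poor ones near the threshold or for closely spaced doses. Sharp constants, and designs that minimize them, remain open.

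## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. We use the identity
$$\frac{\Lambda(y+v)-\Lambda(y)}{\Lambda'(y)}=e^v-1-4\sinh^2(v/2)\,\Lambda(y+v).\tag{A.1}$$
Both sides equal $(e^v-1)(1+e^y)/(1+e^{y+v})$.

**Proof of Proposition 2.1.** (a) Every function on two points is affine. A mixture is bounded, strictly increasing and real analytic on $\mathbb R$. If it were affine on an infinite compact set, it would be affine on $\mathbb R$, which is impossible.

(b) All the curves, and hence all mixtures, are strictly convex on the interval spanned by the three doses, or all are strictly concave there.

(c) Call $a\in\mathbb R^m$ a contrast if $\sum_ia_i=0$, and put $t=e^u$. For a contrast,
$$F_a(u):=\sum_ia_i\Lambda(bx_i+u)=\frac{t\,g(t)}{D(t)},\qquad \int_{\mathbb R}F_a(u)\,du=\mathcal L_b(g)=b\sum_ia_ix_i,\tag{A.2}$$
where $g\in\mathcal P$. The coefficient of $t^{m-1}$ in $g$ vanishes because $\sum_ia_i=0$. The last equality follows from $\int\{\Lambda(y+u)-\Lambda(u)\}\,du=y$. Since the poles $-1/\zeta_i$ are distinct, $a\mapsto g$ is injective. By counting dimensions, it maps the contrasts onto $\mathcal P$.

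A mixture is affine on $\mathcal X$ with slope $\lambda b$ if and only if $\int F_a\,dQ=\lambda\mathcal L_b(g)$ for every contrast. Necessarily $\lambda>0$, and by Carathéodory's theorem $Q$ can be taken to have finite support. Multiplying its masses by $t/\{\lambda D(t)\}$ gives a rule with nodes in $e^I$, and this step can be reversed.

The evaluation functionals at points of $e^I$ form a compact set, and each equals one at $g=1$. They therefore generate a closed convex cone. Separating $\mathcal L_b$ from this cone gives the second equivalence.

(d) Let $t_1<\cdots<t_r$ be the Gauss nodes. If all lie in $e^I$, apply (c). If $t_r>t_+$, then $g=(t_+-t)\prod_{j<r}(t-t_j)^2$ is nonnegative on $e^I$, and the Gauss rule gives $\mathcal L_b(g)<0$. If $t_1<t_-$, use $(t-t_-)\prod_{j>1}(t-t_j)^2$. $\square$

**Proof of Theorem 2.2.** For finite $S\subset\mathcal X$, the set of $Q$ whose mixture is affine on $S$ is weakly compact. These sets decrease as $S$ grows and have empty intersection, so one of them is empty. We may therefore assume that the design is finite.

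Suppose that $f_{b',u'}=\sum_{j=1}^kQ_jf_{b,u_j}$ on $\mathcal X$, with $Q_j>0$ and distinct $u_j\in I$. Since $b'\ne b$, we have $k\ge2$. Put $t_j=e^{u_j}$, $\theta=1-b'/b<1$ and
$$G(\zeta)=\sum_j\frac{Q_j}{1+\zeta t_j},\qquad H(\zeta)=\frac1\zeta\Big\{\frac1{G(\zeta)}-1\Big\}.$$
The odds of the mixture at $x_i$ are $\zeta_iH(\zeta_i)$. Hence $H(\zeta_i)=e^{u'}\zeta_i^{-\theta}$.

Between consecutive poles, $G$ decreases from $+\infty$ to $-\infty$. It thus has $k-1$ simple zeros $-1/t'_j$ with $t'_j\in e^I$, and its numerator has degree $k-1$, so there are no others. The rational function $H$ is regular at zero and bounded at infinity. Its residue at a zero $\zeta$ of $G$ is $1/\{\zeta G'(\zeta)\}>0$. Consequently,
$$e^{u'}\zeta_i^{-\theta}=H(\infty)+\sum_{j=1}^{k-1}\frac{\lambda_j}{1+\zeta_it'_j},\qquad\lambda_j>0.\tag{A.3}$$
The right side is strictly decreasing in $\zeta_i$, so $0<\theta<1$.

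For such $\theta$,
$$\zeta^{-\theta}=\frac{\sin\pi\theta}{\pi}\int_{\mathbb R}\frac{e^{\theta u}}{1+\zeta e^u}\,du.$$
Apply a contrast $a$ to (A.3), and use $\sum_ia_i/(1+\zeta_ie^u)=-F_a(u)$. This gives
$$e^{u'}\,\frac{\sin\pi\theta}{\pi}\int F_a(u)e^{\theta u}\,du=\sum_j\lambda_jF_a(\log t'_j).$$
Thus $\int F_ae^{\theta u}\,du\ge0$ whenever $F_a\ge0$ on $I$.

Because $1-\Lambda(y)=\Lambda(-y)$, the same argument applies to the doses $-x_i$, the interval $-I$ and the contrast $-a$. It has the same $\theta$, and $F_a(-u)$ takes the place of $F_a(u)$. We conclude that
$$\int F_a(u)e^{\theta u}\,du\ge0\quad\text{and}\quad\int F_a(u)e^{-\theta u}\,du\ge0\qquad\text{whenever }F_a\ge0\text{ on }I.\tag{A.4}$$

By Proposition 2.1(c), some $g\in\mathcal P$ is nonnegative on $[t_-,t_+]$ and has $\mathcal L_b(g)<0$. By the theorem of Lukács (Szegő (1975, Theorem 1.21.1)), such a polynomial can be written as
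$$g_1^2+(t-t_-)(t_+-t)g_2^2\qquad\text{or}\qquad(t-t_-)g_1^2+(t_+-t)g_2^2,$$
where neither summand has larger degree than $g$. One summand has negative $\mathcal L_b$, and it is not a pure square. Let $a$ be its contrast. Then $F_a\ge0$ on $I$ and $\int F_a\,du<0$.

According as the summand has the factor $t_+-t$, $t-t_-$, or both, put
$$\psi(u)=e^{\theta u},\qquad e^{-\theta u},\qquad\text{or}\qquad\cosh[\theta\{u-(u_-+u_+)/2\}].$$
Let $\psi_*=\max_I\psi$. In each case $F_a(\psi-\psi_*)\le0$ on $\mathbb R$. Hence $\int F_a\psi\le\psi_*\int F_a<0$. Since $\psi$ is a nonnegative combination of $e^{\theta u}$ and $e^{-\theta u}$, this contradicts (A.4). $\square$

**Proof of Theorem 3.1.** Let $I'\in\mathcal I$. The set $\Pi\mathcal K(b,I')$ is compact and convex, omits zero, and varies continuously with $b$. Hence $h_{b,I'}$ is continuous in $b$ and uniformly bounded, and
$$\langle h_{b,I'},f_{b,u}\rangle\ge\|h_{b,I'}\|^2\ge c\qquad(b\in B,\ u\in I').\tag{A.5}$$
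All the weights $a_j$ are measurable and uniformly bounded.

Put $\delta=\beta-\tilde\beta$, $v=v(z)=\gamma(z)-\tilde\gamma(z)$ and $\tau_j=ET_j$. Then $\tau_j=\int\langle a_j(\cdot,z),\mu(\cdot,z)\rangle\,P_Z(dz)$, where $\mu=\{\Lambda(\eta)-\Lambda(\tilde\eta)\}/\Lambda'(\tilde\eta)$. A Taylor expansion in $\delta$ and (A.1) give, uniformly,
$$\mu(x,z)=e^v-1+\delta x-4\sinh^2(v/2)\,f_{\tilde\beta,\gamma(z)}(x)+O(|\delta v|+\delta^2).\tag{A.6}$$
The weight $a_0$ is orthogonal to $1$ and $x$. By (A.5), (A.6) and $4\sinh^2(v/2)\ge v^2$,
$$cv^2-C\delta^2\le\langle a_0,\mu\rangle\le C(v^2+\delta^2).$$
Similarly, $\langle a_1,\mu\rangle=\delta+O(v^2+\delta^2)$. Integrating over $z$, we find $C_1\ge1$ such that
$$|\tau_0|\le C_1\mathcal E^2,\qquad\mathcal E^2\le C_1(|\tau_0|+\delta^2),\qquad|\tau_1-\delta|\le C_1\mathcal E^2.\tag{A.7}$$

We claim that, for a suitable grid,
$$c\,\mathcal E^2\le|\tau_0|+\sum_{j=1}^J\tau_j^2\le C\mathcal E^2.\tag{A.8}$$
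The upper bound follows from (A.7) and $|\mu|\le C(|\delta|+|v|)$. For the lower bound, let $\delta_0=1/(2C_1^2)$.

Suppose first that $|\delta|\le\delta_0$. By (A.7),
$$|\delta|\le|\tau_1|+C_1^2|\tau_0|+|\delta|/2.$$
Since $\tau_0$ is bounded, $\delta^2\le C(\tau_1^2+|\tau_0|)$. The middle inequality in (A.7) then gives the lower bound.

Now suppose that $|\delta|>\delta_0$. By Theorem 2.2 and compactness, there is $d_0>0$ such that $f_{b',u'}$ is at distance at least $d_0$ from $\mathcal K(b,I')$ whenever $b,b'\in B$, $|b-b'|\ge\delta_0/2$ and $u'\in I'\in\mathcal I$. Choose the grid so that every $b\in B$ has a grid point $b_j$ with
$$|b-b_j|\le\delta_0/2,\qquad\sup_u\|f_{b,u}-f_{b_j,u}\|\le d_0^2/2.$$
Take this $b_j$ for $b=\beta$. Then $|b_j-\tilde\beta|\ge\delta_0/2$, so $d_0\le\|q_j(\cdot,z)\|\le1$. The variational inequality for a projection onto a convex set gives
$$\langle a_j,\mu\rangle=\langle q_j,f_{\beta,\gamma(z)}-\tilde f_z\rangle\ge\langle q_j,f_{b_j,\gamma(z)}-\tilde f_z\rangle-d_0^2/2\ge\|q_j\|^2-d_0^2/2\ge d_0^2/2.$$
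Thus $\tau_j\ge d_0^2/2$. As $\mathcal E$ is bounded, (A.8) follows.

The summands in (3.1) are bounded, so $\operatorname{Var}(T_j)\le C/n$. By Chebyshev's inequality, $\max_j|T_j-\tau_j|\le C_\alpha n^{-1/2}$ with probability at least $1-\alpha$. On this event, (A.8) gives $\mathcal E\le\hat R$ for a sufficiently large $K$. The variance bound and the upper bound in (A.8) give the second part of (3.3). $\square$

**Proof of Theorem 3.2.** By Proposition 2.1(a) and Theorem 3.1, we may assume that the design is finite. Since $m\ge4$, the space $\mathcal P$ contains the quadratics. Uniformly in $b\in B$ and $t_0\in e^I$, we have $\mathcal L_b\{(t-t_0)^2\}\ge c$ and $\mathcal L_b(1)\le C$. Apply Proposition 2.1(c) with $g=c'-(t-t_0)^2$ for a small $c'>0$. This gives $\epsilon>0$ such that $[u-2\epsilon,u+2\epsilon]\cap I$ is resolved for all $u\in I$ and $b\in B$. Let $\mathcal I$ consist of these intervals as $u$ ranges over a finite $\epsilon$-net of $I$.

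Partition $[0,1]^d$ into cubes of a fixed small side. Use half of the sample to estimate, on each cube, the average response probabilities at two doses $x_1$ and $x_2$, weighting by $1/\pi$. Truncate these estimates to their known range. Substitute them into
$$\gamma(z)=\{x_2\eta(x_1,z)-x_1\eta(x_2,z)\}/(x_2-x_1),$$
and truncate the result to $I$ to obtain $\check\gamma$. If the side is small enough, the modulus of continuity and Hoeffding's inequality give $\sup|\check\gamma-\gamma|\le\epsilon$ with probability at least $1-Ce^{-cn}$.

Let $I(z)$ be the interval belonging to the net point nearest to $\check\gamma(z)$, and truncate $\tilde\gamma(z)$ to $I(z)$. On the preceding event, $\gamma(z)\in I(z)$ for all $z$ and $\mathcal E'\le\mathcal E$. Apply Theorem 3.1 with $\alpha/2$ to the other half of the sample. Off that event $\hat R$ is bounded, so it contributes $O(e^{-cn})$ to $E\hat R^2$. $\square$

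The first two lower bounds use the following lemma. It holds for either link, denoted by $\Psi$, and does not require $I$ to be bounded.

**Lemma A.1.** *Let $\beta\in B$, $\kappa<\rho\le1$ and $w>0$. Suppose that a Markov kernel $Q_z$ on $I$ satisfies, for all $z$, all $x\in\mathcal X$ and all Borel sets $S$,*
$$Q_z(S^c)\ge\rho\Big(1-\frac{|S|}{2w}\Big),\qquad\Big|\int\Psi(\beta x+u)\,Q_z(du)-\Psi\{\beta_0x+\gamma_0(z)\}\Big|\le\Delta.$$
*Then every region that is honest as in Theorem 5.1 satisfies*
$$P_0(W\ge w_*)\ge1-\alpha-C\sqrt n\,\Delta,\qquad w_*=(w/\beta)(1-\kappa/\rho).$$

**Proof.** Partition $\mathcal Z$ into $N$ cells of probability $1/N$. On cell $j$, put $\gamma(z)=Q_z^{-1}(\xi_j)$, where $Q_z^{-1}$ is the quantile function and the $\xi_j$ are independent and uniform on $(0,1)$. Let $\bar P$ be the joint law of this random $\gamma$ and the data generated with slope $\beta$.

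Given the data, the $\xi_j$ of cells that contain no observation are still independent and uniform. Let $M'\le M$ be the contribution of these cells to $M$. The set of $u$ for which $(\ell-u)/\beta\in\mathcal C(z)$ has measure $\beta|\mathcal C(z)|$. Therefore
$$\bar E(M'\mid\text{data})\ge\rho\Big(1-\frac{\beta W}{2w}\Big)-\frac nN,\qquad\operatorname{Var}(M'\mid\text{data})\le\frac1N.$$
If $W<w_*$, the conditional mean is at least $(\rho+\kappa)/2-n/N$. Hence $\bar P(M\le\kappa,\ W<w_*)\to0$ as $N\to\infty$ with $n$ fixed. Honesty gives $\bar P(M\le\kappa)\ge1-\alpha$, so $\bar P(W\ge w_*)\ge1-\alpha-o(1)$.

With probability at least $1-n^2/N$, the $Z_i$ fall in distinct cells. Given such covariates and the doses, the responses are independent under $\bar P$. Their means are within $\Delta$ of the means under $P_0$, which are bounded away from zero and one. By Pinsker's inequality, the two laws of the data differ by at most $C\sqrt n\,\Delta+n^2/N$ in total variation. Let $N\to\infty$. $\square$

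Suppose that $P_Z$ is uniform on $[0,1]^d$ and $\gamma_0$ is constant. The kernels constructed below then do not depend on $z$. Take cubes as cells, and replace $\gamma$ on each cube by $\gamma_0+(\gamma-\gamma_0)\varphi$. Here $\varphi$ is a smooth cutoff with values in $[0,1]$, supported inside the cube and equal to one on all but a fraction $1/N$ of it. This changes the bounds in the proof by $O(n/N)$, and proves the assertion about infinitely differentiable $\gamma$ in Section 5.

**Proof of Theorem 5.1.** Let $V$ be uniform on $[-1,1]$.

(a) Take $\beta=\beta_0$, $\rho=2\kappa$ and $w=c_1\min(1,\kappa^{-1/2}n^{-1/4})$. Let $Q_z$ put mass $1-\rho$ at $\gamma_0(z)$ and mass $\rho$ on the law of $\gamma_0(z)+wV$. For small $c_1$ it is supported in $I$. Since $EV=0$, we can take $\Delta=C\kappa w^2$, and then $\sqrt n\,\Delta\le Cc_1^2$. Apply Lemma A.1 with $c_1$ small.

(b) By Proposition 2.1(a), the design is finite. By part (c) of that proposition, $\mathcal L_{\beta_0}$ has a rule whose nodes $t_j$ lie in the interior of $e^I$. Choose a compact interval $I'$ in the interior of $I$ whose own interior contains $I_0$ and all the $\log t_j$. Regard curves as vectors in $\mathbb R^m$, and put
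$$\bar f_{\delta,u}=Ef_{\beta_0+\delta,\,u+\delta V}=f_{\beta_0+\delta,u}+O(\delta^2).$$
We claim that, for all small $\delta>0$ and all $u_0\in I_0$, the vector $f_{\beta_0,u_0}$ lies in the convex hull of $\{\bar f_{\delta,u}:u\in I'\}$.

Suppose not. By separation and compactness, along some sequence $\delta\downarrow0$ there are points $u_\delta\to u_0\in I_0$ and unit vectors $y_\delta\to y$ such that
$$y_\delta^T(\bar f_{\delta,u}-f_{\beta_0,u_\delta})>0\qquad(u\in I').\tag{A.9}$$
In the limit, $y^T(f_{\beta_0,u}-f_{\beta_0,u_0})\ge0$ on $I'$. This function vanishes at the interior point $u_0$, so its derivative there is zero. Thus $a_i=-y_i\Lambda'(\beta_0x_i+u_0)$ defines a nonzero contrast.

By (A.1), the function equals $4\sinh^2\{(u-u_0)/2\}F_a(u)$. The polynomial $g\ne0$ associated with $a$ in (A.2) is therefore nonnegative on $e^{I'}$.

Next take $u=u_\delta$ in (A.9), divide by $\delta$, and pass to the limit. This gives $-\sum_ia_ix_i\ge0$, that is, $\mathcal L_{\beta_0}(g)\le0$. The rule then forces $g(t_j)=0$ at every node. These zeros are interior, so they are at least double. Hence $g_*=\prod_j(t-t_j)^2$ divides $g$ and belongs to $\mathcal P$. The rule gives $\mathcal L_{\beta_0}(g_*)=0$, whereas (2.1) is positive for $g_*$. This contradiction proves the claim.

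Fix such a $\delta$, with $\beta_0+\delta\in B$ and $I'+[-\delta,\delta]\subset I$. For each $u_0\in I_0$ there is a random variable $U$, taking at most $m+1$ values in $I'$, such that $E\bar f_{\delta,U}=f_{\beta_0,u_0}$. The set of admissible values and probabilities is compact and has a closed graph in $u_0$, so they can be selected measurably.

Let $Q_z$ be the law of $U+\delta V$ for $u_0=\gamma_0(z)$, with $V$ independent of $U$. Its density is at most $1/(2\delta)$. Apply Lemma A.1 with $\beta=\beta_0+\delta$, $\rho=1$, $w=\delta$ and $\Delta=0$. $\square$

**Proof of Theorem 5.2.** For small $\sigma>0$, put $\beta=\beta_0(1+\sigma^2)^{1/2}\in B$. For $u_0\in I_0$, let $\phi$ be the normal density with mean $u_1=u_0(1+\sigma^2)^{1/2}$ and variance $\sigma^2$. Then, uniformly in $u_0$,
$$\int\Phi(\beta x+u)\phi(u)\,du=\Phi(\beta_0x+u_0),\qquad\int_{I^c}\phi\le2e^{-c/\sigma^2}.$$
Conditioning $\phi$ on $I$ gives a density at most $1/(2\sigma)$, with $\Delta\le Ce^{-c/\sigma^2}$. Lemma A.1 with $\rho=1$, $w=\sigma$ and $\sigma^2=c/\log n$ gives the first assertion.

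For a finite design, the truncation error can be removed. Let
$$\mathbf h(u)=(1,\Phi(\beta x_1+u),\ldots,\Phi(\beta x_m+u))^T,\qquad S=[u_1-\sigma,u_1+\sigma],\qquad\Gamma=\int_S\mathbf h\mathbf h^T\,du.$$
The derivative of $\Phi(\beta x_i+u)$ is a positive multiple of $e^{-u^2/2}e^{-\beta x_iu}$. The Wronskian of $\mathbf h$ is thus a nonzero multiple of a Vandermonde determinant.

For a unit vector $y$, the Taylor polynomial of degree $m$ of $y^T\mathbf h$ at $u_1$ therefore has a coefficient vector of norm at least $c$. Its $L_2(S)$ norm is at least $c\sigma^{m+1/2}$, while that of the remainder is $O(\sigma^{m+3/2})$. So the smallest eigenvalue of $\Gamma$ is at least $c\sigma^{2m+1}$ for small $\sigma$. Define
$$\tilde\phi=\phi1_I+1_S\,\mathbf h^T\Gamma^{-1}\int_{I^c}\mathbf h\phi\,du.$$
Then $\int\mathbf h\tilde\phi=\int\mathbf h\phi$. The correction is uniformly $O(\sigma^{-2m-1}e^{-c/\sigma^2})$, and $\phi\ge c/\sigma$ on $S$. For a fixed small $\sigma$, it follows that $\tilde\phi$ is a probability density on $I$ bounded by $1/(2\sigma)$. Apply Lemma A.1 with $\rho=1$, $w=\sigma$ and $\Delta=0$. $\square$

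**Proof of Theorem 5.3.** Choose $1/d<\lambda<1/(4s)$, and partition $[0,1]^d$ into $N=\lceil n^\lambda\rceil^d$ equal cubes. Then $n/N\to0$. Let the $\varphi_j$ be rescaled copies of one smooth function with values in $[0,1]$. Each is supported inside its cube and equals one on at least three quarters of it. Take $\beta=\beta_0$ and
$$\gamma=\gamma_0+w\sum_jV_j\varphi_j,\qquad w=c_1n^{-1/4},\quad c_1\le1,$$
with independent $V_j$ uniform on $[-1,1]$. The perturbation has Hölder norm $O(wN^{s/d})=o(1)$, so $\gamma$ is in the class for large $n$.

As in Lemma A.1, the contribution of the empty cubes to $M$ has conditional variance at most $1/N$. Its conditional mean is at least $3/4-\beta_0W/(2w)-n/N$. Since $\kappa\le1/2$, we obtain
$$\bar P\{W\ge w/(4\beta_0)\}\ge1-\alpha-o(1).$$

It remains to compare $\bar P$ with $P_0$. Let $n_j$ be the number of observations in cube $j$. Since $E\sum_jn_j(n_j-1)\le n^2/N=o(n)$, we have $\sum_jn_j^2\le2n$ with probability tending to one. Condition on covariates with this property and on the doses. The cubes are then independent under both laws.

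Let $\Delta_i(V)$ be the change in the $i$th response probability, and let $\sigma_i^2$ be the variance of $Y_i$ under $P_0$. Then $|\Delta_i|\le Cw$ and $|E\Delta_i(V)|\le Cw^2$. With $V'$ an independent copy of $V$, the likelihood ratio for cube $j$ has second moment
$$E\prod_{i\text{ in cube }j}\Big\{1+\frac{\Delta_i(V)\Delta_i(V')}{\sigma_i^2}\Big\}\le1+Cn_jw^4+Cn_j^2w^4e^{Cn_jw^2}\le1+Cn_j^2w^4,$$
because $n_jw^2\le\sqrt2$. The product over the cubes is at most $\exp(Cc_1^4)$. For small $c_1$, the total variation distance is therefore at most $\epsilon/2+o(1)$, which completes the proof. $\square$
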